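# Algebraic Neural Networks: Undoing Random Deformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shift operators of a commutative algebraic signal model commute, and their deformed versions usually do not. We ask whether this violation can be used to undo the deformation. For Gaussian deformations with operator norm of order $\varepsilon$, we determine the smallest operator norm error with which filters can be implemented on large models. When the spectrum is connected, the worst error over bounded $L$-Lipschitz filters has order $\min\{1,\varepsilon\sqrt{U_{1/L}}\}$, where $U_r$ is the inverse square potential of the joint spectrum, truncated at distance $r$. This gives the rates $\varepsilon\sqrt L$ for time signals, $\varepsilon\sqrt{\log L}$ for images and $\varepsilon$ for volumes. When the potential is bounded, the tradeoff between stability and discriminability therefore disappears, and every bounded filter has a stable implementation. An algebra admits such a model with nonatomic spectrum exactly when its real variety has dimension at least three. The upper bound comes from a flow that restores the commutation relations. The lower bound holds for all basis-independent procedures. We also prove a finite size bound and a bound for algebraic neural networks.

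**Index Terms.** Algebraic signal processing, algebraic neural networks, stability, joint diagonalization, random matrices, Riesz potentials.

## I. Introduction

Stability analyses of convolutional architectures keep arriving at the same compromise: a filter that separates nearby frequencies is sensitive to deformations. This is seen for Euclidean convolutions [3], for graph convolutions [4], and for graphs with random edge losses [6]. Parada-Mayorga and Ribeiro [1] used algebraic signal processing [2] to argue that the compromise is universal. To first order, their error bound is the size of the deformation times a Lipschitz constant of the frequency response, times a commutation factor. Noncommutative algebras are treated in [5], and worst case estimates for functions of several operators are proved in [7], [8].

In [1] the deformed representation is not required to be a homomorphism. With several generators, this means that the deformed shifts need not commute. Their commutators can be computed without knowing the original shifts, so they carry information about the deformation, much as parity checks do in a code. How much of a deformation can the relations of the algebra correct? Does the compromise survive the correction?

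A deformation that preserves the relations cannot be detected, so the question concerns typical deformations. We answer it for Gaussian ones. Our contributions are:

**(C1)** Upper and lower bounds on the best achievable error of a filter, with no remainder terms (Theorems 1 and 2). They give the exact order of the tradeoff (Corollary 1).

**(C2)** A necessary and sufficient condition for all bounded filters to be uniformly stable, and a characterization of the algebras in which it can hold (Corollaries 2 and 3).

**(C3)** A guarantee for models of finite size, down to individual frequencies (Theorem 3), and a bound for algebraic neural networks, or AlgNNs (Corollary 4).

The closest earlier work is on joint diagonalization. Cardoso [9] computed the first order perturbation of joint eigenvectors, and the inverse square kernel used here is visible in his formula. That expansion concerns deformations that are small relative to the eigenvalue gaps. The gap-free bounds of He and Kressner [10] control the off-diagonal residual, which does not determine the eigenvectors. We need to control spectral functions, in operator norm, when the gaps tend to zero and the deformation does not.

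For a single matrix, optimal basis-independent denoising is studied in [11]. Lee and Schnelli [12] showed that extreme eigenvectors can remain partly localized when an inverse square integral converges at the spectral edge. A threshold between dimensions two and three also occurs in group synchronization on grids [13]. To our knowledge, the question above has not been studied. Its answer leads to the following insights:

**(I1)** Under random deformations the tradeoff is not universal. It is set by the geometry of the joint spectrum, and it vanishes above dimension two.

**(I2)** Generators that do not appear in a filter can be essential for implementing it stably.

## II. Algebraic Filters

We consider a signal model $(\mathcal A,\mathbb C^N,\rho)$. The algebra $\mathcal A=\mathbb C[t_1,\dots,t_m]/\mathcal I$ is commutative, and the shift operators $S_j=\rho(t_j)$ are Hermitian. Normal shifts are covered by taking their real and imaginary parts as generators.

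The *frequencies* are the joint eigenvalues $\lambda^1,\dots,\lambda^N\in\mathbb R^m$ of $S=(S_1,\dots,S_m)$, and $\nu_N$ is their empirical measure. A filter with frequency response $p$ acts as $p(S)$. We allow any real continuous $p$, since polynomials are dense among these.

Throughout, $\|\cdot\|$ is the operator norm, and the norm of a tuple is the largest norm of its entries. The positive constants $c,C$ depend only on $m$.

**Definition 1 (Large model).** A large model is a sequence of models with $N\to\infty$ such that $\nu_N$ converges weakly to a measure $\nu$ with compact support $\Lambda$, and all frequencies lie in $\Lambda$. For a single finite model we write $\nu=\nu_N$ and $\Lambda=\operatorname{supp}\nu_N$.

**Definition 2 (Spectral potential).** For $r>0$ let $g_r(\lambda,\mu)=1/\max\{|\lambda-\mu|,r\}$. The potential of the model and the variation of a filter are defined by

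$$
U_r=\sup_{\lambda\in\Lambda}\int g_r(\lambda,\mu)^2\,d\nu(\mu),\qquad
\Gamma_r(p)^2=\sup_{\lambda\in\Lambda}\int |p(\lambda)-p(\mu)|^2g_r(\lambda,\mu)^2\,d\nu(\mu).
$$

Their increasing limits as $r\downarrow0$ are denoted by $U_0$ and $\Gamma_0(p)$.

Note that $\Gamma_r(p)\le2\|p\|_\infty\sqrt{U_r}$. We write $\mathcal F_L$ for the set of $L$-Lipschitz responses on $\Lambda$ with $|p|\le1$. These filters can discriminate frequencies at distance $1/L$.

**Example 1 (Periodic signals).** For signals on $(\mathbb Z/n\mathbb Z)^d$, take the real and imaginary parts of the $d$ cyclic shifts, so that $m=2d$. As $n\to\infty$, the limit $\nu$ is uniform on a torus of dimension $d$. For $r\le1/2$, the potential $U_r$ has order $1/r$ if $d=1$, order $\log(1/r)$ if $d=2$, and order $1$ if $d\ge3$.

**Example 2 (Product graphs).** On a Cartesian product of $m$ graphs, let $S_j$ be the Laplacian along the $j$th factor. Then $\nu$ is a product measure. If the limiting spectral measures of the factors have bounded densities and $m\ge3$, then $U_0<\infty$.

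## III. Perturbations

An algebraic signal model has no preferred basis, so we use the standard unitarily invariant Gaussian noise. It is an absolute perturbation in the terminology of [1].

**Definition 3 (Gaussian deformation).** The deformed shifts are $\tilde S_j=S_j+\varepsilon X_j$. Here $\varepsilon>0$, and $X_1,\dots,X_m$ are independent GUE matrices, that is, Hermitian matrices with density proportional to $\exp(-N\operatorname{Tr}X^2/2)$.

The norm of the deformation tends to $2\varepsilon$. The usual practice is to substitute $\tilde S$ in the polynomial $p$. We instead allow any sums and products of the deformed shifts.

**Definition 4 (Optimal error).** An implementation is a polynomial $P$ in $m$ noncommuting variables. In a large model, the optimal error of the filter $p$ is

$$
e(p,\varepsilon)=\inf_P\ \lim_{N\to\infty}\|P(\tilde S)-p(S)\|.
$$

The limit exists almost surely and is deterministic (Section V). An implementation may depend on $p$, $\varepsilon$ and $\nu$, but it has no access to the eigenvectors of $S$.

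### A. Restoring the relations

Our implementations come from the following procedure, which has parameters $r>0$ and $0<\eta\le1$. Draw new independent GUE matrices $X'_j$ and solve

$$
\dot Z_i=-\sum_{j=1}^m[Z_j,[Z_j,Z_i]],\qquad Z_i(0)=\tilde S_i+\mathrm i\varepsilon X'_i, \tag{1}
$$

up to time $r^{-2}$. On Hermitian tuples this equation is gradient descent on the squared Frobenius norms of the commutators, a matrix version of the Yang–Mills heat flow. The added noise makes the total deformation circularly symmetric.

Next, extend $p$ to a compactly supported function on $\mathbb R^m$ with the same Lipschitz constant $L$. Let $q$ be its convolution with the Gaussian of covariance $(\eta r)^2I$, so that

$$
\|q-p\|_\infty\le\sqrt m\,Lr\eta. \tag{2}
$$

Write $q(\lambda)=\int\hat q(\xi)e^{\mathrm i\xi\cdot\lambda}d\xi$. For any tuple $Y$ of bounded operators set $q(Y)=\int\hat q(\xi)e^{\mathrm i\xi\cdot Y}d\xi$. The integral converges in norm and respects similarities. The output of the procedure is $q(Z(r^{-2}))$.

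## IV. Stability Theorems

### A. Stability of algebraic filters

We first state what the correction achieves.

**Theorem 1.** *In a large model, let $p$ be $L$-Lipschitz and let $r>0$ satisfy $\varepsilon\sqrt{U_r}\le c$. Then*

$$
e(p,\varepsilon)\le C\varepsilon\left(\Gamma_r(p)+Lr\sqrt{U_r}\right).
$$

*Proof.* See Section VI-A. ∎

The converse is not limited to polynomials. Call a map $\Phi$ from Hermitian tuples to matrices *equivariant* if $\Phi(OYO^*)=O\Phi(Y)O^*$ for every unitary $O$.

**Theorem 2.** *In a finite model, every measurable equivariant $\Phi$ of polynomial growth satisfies, for all $\varepsilon,r>0$ and all $p$,*

$$
\left(\mathbb E\|\Phi(\tilde S)-p(S)\|^2\right)^{1/2}\ge\frac{\varepsilon\,\Gamma_r(p)}{1+2\varepsilon\sqrt{U_r}}.
$$

*In a large model, the same lower bound holds for $e(p,\varepsilon)$.*

*Proof.* See Section VI-B. ∎

Together, the two theorems determine the cost of discriminability.

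**Corollary 1.** *In a large model with $\Lambda$ connected and $\operatorname{diam}\Lambda\ge4/L$,*

$$
\tfrac1{10}\min\{1,\varepsilon\sqrt{U_{1/L}}\}\ \le\ \sup_{p\in\mathcal F_L}e(p,\varepsilon)\ \le\ C\min\{1,\varepsilon\sqrt{U_{1/L}}\}.
$$

*The upper bound holds without assumptions on $\Lambda$.*

*Proof.* Set $r=1/L$. For the upper bound use Theorem 1 if $\varepsilon\sqrt{U_r}\le c$, and $P=0$ otherwise.

For the lower bound let $\lambda$ attain the supremum in $U_r$. By connectedness there is $\lambda'\in\Lambda$ with $|\lambda-\lambda'|=2r$. The filter $p_\lambda(\mu)=\min\{1,L|\mu-\lambda|\}$ satisfies

$$
\Gamma_r(p_\lambda)^2\ge\int_{|\mu-\lambda|\ge r}g_r(\lambda,\mu)^2d\nu(\mu),
$$

and likewise for $\lambda'$. If $|\mu-\lambda|<r$, then $r<|\mu-\lambda'|<3r$. Hence $U_r\le\Gamma_r(p_\lambda)^2+9\Gamma_r(p_{\lambda'})^2$. One of the two filters therefore has $\Gamma_r\ge\sqrt{U_r/10}$, and Theorem 2 applies. ∎

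When the Lipschitz condition is dropped, only two behaviors are possible.

**Corollary 2.** *Consider a large model in which $\nu$ has no atoms.*

*(a) If $U_0<\infty$ and $\varepsilon\sqrt{U_0}\le c$, then every continuous $p$ satisfies*

$$
\tfrac12\varepsilon\,\Gamma_0(p)\le e(p,\varepsilon)\le C\varepsilon\,\Gamma_0(p)\le2C\varepsilon\sqrt{U_0}\,\|p\|_\infty .
$$

*(b) If $U_0=\infty$, then $\sup_{\|p\|_\infty\le1}e(p,\varepsilon)=1$ for every $\varepsilon>0$.*

*Proof.* (a) Take $c\le1/2$. For Lipschitz $p$, let $r\downarrow0$ in Theorems 1 and 2. Both $e(\cdot,\varepsilon)$ and $\Gamma_0$ are seminorms bounded by a multiple of $\|\cdot\|_\infty$, so the bounds extend by density.

(b) Fix $r$ and let $\lambda$ attain $U_r$. Since $\lambda$ is not an atom, the filters $2\min\{1,h|\mu-\lambda|\}-1$ have $\Gamma_r\to2\sqrt{U_r}$ as $h\to\infty$. By Theorem 2 the supremum is at least $2\varepsilon\sqrt{U_r}/(1+2\varepsilon\sqrt{U_r})$. Now let $r\downarrow0$. The choice $P=0$ gives the reverse inequality. ∎

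In case (b), no implementation improves on the zero output uniformly over filters. In case (a), arbitrarily selective filters tolerate a deformation of fixed size, and the optimal error of each individual filter is known up to a constant. The algebra decides whether case (a) can occur.

**Corollary 3.** *The algebra $\mathcal A$ has a large model with $U_0<\infty$ if and only if the zero set of $\mathcal I$ in $\mathbb R^m$ has dimension at least three.*

*Proof.* The set $\Lambda$ is a compact subset of this zero set. If the dimension is at most two, then $\Lambda$ has finite two-dimensional Hausdorff measure [23, Sec. 3.4]. Such a set carries no probability measure with $\iint|\lambda-\mu|^{-2}d\nu\,d\nu<\infty$ [22, Thm. 8.7], so $U_0=\infty$.

Otherwise the zero set contains a smoothly embedded closed three-dimensional cube. The image $\nu$ of Lebesgue measure on the cube has $U_0<\infty$. Diagonal matrices whose frequencies equidistribute for $\nu$ give the model. ∎

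### B. Stability in models of finite size

In Definition 4 the filter is fixed while $N$ grows. The next theorem allows the filter to depend on $N$, at a logarithmic cost.

**Theorem 3.** *Consider a finite model with $N\ge N_0(m)$. Let $p\in\mathcal F_L$, $r=1/L$ and $\theta=\varepsilon\sqrt{U_r}$, and suppose that $1/N\le\theta\le c/\log^2N$. For a suitable $\eta$ and extension of $p$, with probability at least $1-1/N$ the flow (1) exists up to time $r^{-2}$ and*

$$
\|q(Z(r^{-2}))-p(S)\|\le C\theta\log^2N .
$$

*Proof.* See Section VI-C. ∎

### C. Stability of algebraic neural networks

Consider an AlgNN with layers $x_\ell=\sigma_\ell(p_\ell(S)x_{\ell-1})$ for $\ell=1,\dots,K$, where each $\sigma_\ell$ is 1-Lipschitz and fixes zero. Let $\tilde x_K$ be the output when each $p_\ell(S)$ is replaced by $P_\ell(\tilde S)$. All layers may share the same deformation.

**Corollary 4.** *In a large model with all $p_\ell\in\mathcal F_L$, there are implementations such that, almost surely,*

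$$
\limsup_{N\to\infty}\ \sup_{\|x_0\|\le1}\|\tilde x_K-x_K\|\le\left(1+C\varepsilon\sqrt{U_{1/L}}\right)^K-1 .
$$

*Proof.* We have $\|x_\ell\|\le1$. If every filter error is at most $\Delta$, then $\|\tilde x_\ell-x_\ell\|\le(1+\Delta)\|\tilde x_{\ell-1}-x_{\ell-1}\|+\Delta$. Iterate this and use Corollary 1. ∎

### D. Implications for particular signal models

**Time signals, images and volumes.** For Example 1 and $L\ge2$, Corollary 1 gives the following orders.

| Signals | Optimal error over $\mathcal F_L$ |
|---|---|
| $d=1$ | $\min\{1,\varepsilon\sqrt L\}$ |
| $d=2$ | $\min\{1,\varepsilon\sqrt{\log L}\}$ |
| $d\ge3$ | $\min\{1,\varepsilon\}$ |

**Single frequencies.** On $(\mathbb Z/n\mathbb Z)^3$, distinct frequencies are at least $4/n$ apart, so every response bounded by one lies in $\mathcal F_{n/2}$. The potential $U_{2/n}$ of this finite model has order one. By Theorem 3, the projection on a single Fourier mode is recovered with error $O(\varepsilon\log^2N)$ for $C/N\le\varepsilon\le c/\log^2N$. The gap to the neighboring modes is only of order $N^{-1/3}$.

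**Filters along one axis.** Consider filters of a volume that act along its first axis only. If we use just the deformed shifts of that axis, we are in the case $d=1$, and the optimal error has order $\min\{1,\varepsilon\sqrt L\}$. Using the other two axes as well reduces it to $O(\varepsilon)$. This is insight (I2). It also shows that direct substitution of $\tilde S$ in $p$ cannot achieve our bounds.

## V. Spectral Kernels

We expand the flow in powers of the noise and bound every term by products of $g_r$ over trees. Fix $r>0$.

### A. Kernels and their realizations

A *kernel of order $n$* is a continuous map $F:\Lambda^{n+1}\to(\mathbb C^m)^{\otimes n}$, and $|F|$ is its pointwise Euclidean norm. Kernels of orders $n$ and $n'$ are multiplied by

$$
(FF')(\lambda_0,\dots,\lambda_{n+n'})=F(\lambda_0,\dots,\lambda_n)\otimes F'(\lambda_n,\dots,\lambda_{n+n'}).
$$

Functions on $\Lambda$ have order zero, and $[f,F]=(f(\lambda_0)-f(\lambda_n))F$. Let $s_j$ be the $j$th coordinate function. Let $w_j$ be the constant kernel of order one equal to the $j$th basis vector. Define

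$$
\|F\|_*^2=\max_{0\le h\le n}\ \sup_{\lambda_h\in\Lambda}\int|F|^2\prod_{a\ne h}d\nu(\lambda_a).
$$

For a graph $G$ on $\{0,\dots,n\}$, let $g_G$ be the product of $g_r(\lambda_a,\lambda_b)$ over its edges.

- A *tree weight* is a convex combination of the $g_G$ over spanning trees.
- A *forest weight* is a convex combination of the $g_G$ over spanning forests with two components, one containing $0$ and the other containing $n$.

We write $F\prec b$ if $|F|$ is at most $b$ times a tree weight. Such bounds add under sums of kernels of equal order. They multiply under products, because two trees glued at a vertex form a tree.

**Lemma 1.** *If $F\prec b$ has order $n\ge1$, then $\|F\|_*\le bU_r^{n/2}$ and $\|[p,F]\|_*\le nb\,\Gamma_r(p)U_r^{(n-1)/2}$.*

*Proof.* By convexity it suffices to treat one tree. Root it at $h$ and integrate $g_G^2$ one leaf at a time. Each edge contributes at most $U_r$. For the second bound, $|p(\lambda_0)-p(\lambda_n)|$ is at most the sum of the absolute increments of $p$ over the $n$ edges. In each resulting term, one edge contributes $\Gamma_r(p)^2$ in place of $U_r$. ∎

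Kernels have two realizations as operators. In a finite model, put $W_j=(X_j+\mathrm iX'_j)/\sqrt2$. In a joint eigenbasis of $S$, these matrices have independent circular Gaussian entries of variance $1/N$. Define

$$
\pi_N(F)_{a_0a_n}=\sum_{a_1,\dots,a_{n-1}}\ \sum_{j_1,\dots,j_n}F_{j_1\dots j_n}(\lambda^{a_0},\dots,\lambda^{a_n})\,(W_{j_1})_{a_0a_1}\cdots(W_{j_n})_{a_{n-1}a_n},
$$

and $\pi_N(f)=f(S)$ in order zero. This map is linear and multiplicative.

For a large model, consider the reduced free product [15] of $(C(\Lambda),\nu)$ with the algebra of $2m$ free standard semicircular elements $x_j,x'_j$. Male's theorem [14, Thm. 1.6] states the following. If the normalized traces and the norms of all polynomials in $S$ converge to those of $s$, then $\|Q(S,X)\|\to\|Q(s,x)\|$ almost surely for every noncommutative polynomial $Q$. Definition 1 ensures the hypothesis. Approximating $p$ by polynomials, we obtain

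$$
e(p,\varepsilon)=\inf_P\|P(s+\varepsilon x)-p(s)\|. \tag{3}
$$

**Lemma 2.** *Let $F$ have order $n\ge1$.*

*(a) There is a linear multiplicative map $\pi$ from kernels to the free product with $\pi(f)=f(s)$ and $\pi(w_j)=(x_j+\mathrm ix'_j)/\sqrt2$, and it satisfies $\|\pi(F)\|\le(n+1)\|F\|_*$.*

*(b) In a finite model with $N\ge2$, we have $\|\pi_N(F)\|\le(C\sqrt{n\log N})^n\|F\|_*$ with probability at least $1-N^{-3}$.*

*Proof.* See Appendices A and B. ∎

### B. Expansion of the flow

We separate the flow into a similarity and a decaying part by the DeTurck gauge trick, as used for the Yang–Mills flow in [16, Ch. 6]. Let $D_j=[S_j,\cdot]$, and for a complex parameter $\zeta$ consider

$$
\dot A_i=-\sum_jD_j^2A_i-\sum_j\big[A_j,\ 2D_jA_i-D_iA_j+[A_j,A_i]\big],\qquad A(0)=\zeta W, \tag{4}
$$

$$
\dot V=-VB,\qquad B=\sum_jD_jA_j,\qquad V(0)=1. \tag{5}
$$

Put $Y=S+A$. Since the $D_j$ are commuting derivations, the right side of (4) equals $-\sum_j[Y_j,[Y_j,Y_i]]+[B,Y_i]$. The operator $V$ is invertible because it solves a linear equation. Hence, for $\zeta=\zeta_0:=\sqrt2\,\varepsilon$,

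$$
Z=V(S+A)V^{-1} \tag{6}
$$

solves (1). The same computation holds in the free product.

With $(s,w)$ in place of $(S,W)$, equations (4) and (5) have a unique formal solution

$$
A_j=\sum_{n\ge1}\zeta^nA_{j,n}(t),\qquad V=1+\sum_{n\ge1}\zeta^nV_n(t),
$$

whose $n$th coefficients are kernels of order $n$. Inserting the Dyson series of $e^{\mathrm i\xi\cdot(s+A)}$ in the definition of $q$ gives $q(s+A(r^{-2}))=q+\sum_{n\ge1}\zeta^nE_n$, where

$$
E_n=\sum_{l=1}^n\ \sum_{\substack{n_1+\dots+n_l=n\\ j_1,\dots,j_l}}\left(\int_{\Delta_l}\partial_{j_1}\cdots\partial_{j_l}q\Big(\sum_{h=0}^l\tau_h\lambda_{n_1+\dots+n_h}\Big)d\tau\right)A_{j_1,n_1}\cdots A_{j_l,n_l}. \tag{7}
$$

Here all $n_h\ge1$, the simplex $\Delta_l$ has volume $1/l!$, and the $A$'s are evaluated at time $r^{-2}$. In either realization, the images of these kernels are the Taylor coefficients at $\zeta=0$ of the corresponding operators.

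**Proposition 1.** *There is $M=M(m)$ such that, for $n\ge1$ and $0\le t\le r^{-2}$,*

$$
\sqrt t\,A_{j,n}(t)\prec M^n,\qquad V_n(t)\prec M^n,\qquad E_n\prec Lr\eta\,(M/\eta)^n .
$$

*Moreover, $A_{j,n}(t)\prec\max\{r,\operatorname{diam}\Lambda\}M^n$.*

*Proof.* Pointwise majorants and the weight $e^{-\sqrt tk}$ are borrowed from the theory of the Navier–Stokes equations [17], [18]. For $0\le k\le\kappa$ and $t\le r^{-2}$ we have

$$
\int_0^te^{-(t-u)k^2}e^{-\sqrt u\,\kappa}\,du\le\frac{14\,e^{-\sqrt t\,k}}{\max\{\kappa,r\}^2}. \tag{8}
$$

Indeed, $(\sqrt t-\sqrt u)k\le\frac12+\frac12(t-u)k^2$. So $e^{\sqrt tk}$ times the integral is at most

$$
\sqrt e\int_0^te^{-(t-u)k^2/2}e^{-\sqrt u(\kappa-k)}du\le\sqrt e\,\min\Big\{t,\frac2{k^2},\frac2{(\kappa-k)^2}\Big\}\le\sqrt e\,\min\Big\{\frac1{r^2},\frac8{\kappa^2}\Big\}.
$$

*The kernels $A_{j,n}$.* Let $k=|\lambda_0-\lambda_n|$. We show by induction that

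$$
|A_{j,n}(t)|\le\alpha_ne^{-\sqrt t\,k}H_n, \tag{9}
$$

where $H_n$ is a forest weight independent of $j$ and $t$. The operator $\sum_jD_j^2$ is multiplication by $k^2$. Thus $A_{j,1}=e^{-tk^2}w_j$, and we may take $\alpha_1=2$ and $H_1=1$.

For $n\ge2$, the kernel $A_{i,n}(t)$ is the integral over $[0,t]$ of $e^{-(t-u)k^2}$ times the nonlinear terms of order $n$ in (4). The quadratic terms whose factors meet at the vertex $h$ are bounded in total by

$$
3m\,\kappa\,e^{-\sqrt u\kappa}\,\alpha_h\alpha_{n-h}H_hH_{n-h},\qquad\kappa=|\lambda_0-\lambda_h|+|\lambda_h-\lambda_n|\ge k .
$$

By (8), they contribute at most $42m\,\alpha_h\alpha_{n-h}e^{-\sqrt tk}\,g_r(\lambda_0,\lambda_h)H_hH_{n-h}$. The union of the two forests has three components, containing $0$, $h$ and $n$ respectively. The new edge $\{0,h\}$ joins the first two, so $g_r(\lambda_0,\lambda_h)H_hH_{n-h}$ is a forest weight.

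The cubic terms whose factors meet at $h<l$ are bounded in total by

$$
4m\,e^{-\sqrt u\kappa}\alpha_h\alpha_{l-h}\alpha_{n-l}H_hH_{l-h}H_{n-l},\qquad\kappa=|\lambda_0-\lambda_h|+|\lambda_h-\lambda_l|+|\lambda_l-\lambda_n| .
$$

Now (8) supplies the factor $14\,e^{-\sqrt tk}g_r(\lambda_0,\lambda_h)g_r(\lambda_h,\lambda_l)$. These two edges reduce four components to two and keep $0$ apart from $n$. This proves (9) with

$$
\alpha_n=42m\sum_{n_1+n_2=n}\alpha_{n_1}\alpha_{n_2}+56m\sum_{n_1+n_2+n_3=n}\alpha_{n_1}\alpha_{n_2}\alpha_{n_3}.
$$

The series $y(z)=\sum\alpha_nz^n$ solves $y=2z+42my^2+56my^3$. By the analytic implicit function theorem it converges near zero, so $\alpha_n\le M^n$ for some $M$.

Multiplying a forest weight by $g_r(\lambda_0,\lambda_n)$ gives a tree weight. Both claims about $A_{j,n}$ now follow, since $\sqrt te^{-\sqrt tk}\le g_r(\lambda_0,\lambda_n)$ and $1\le\max\{r,\operatorname{diam}\Lambda\}\,g_r(\lambda_0,\lambda_n)$.

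*The kernels $V_n$.* We have $\int_0^tke^{-\sqrt uk}du\le\min\{2/k,k/r^2\}\le2g_r(\lambda_0,\lambda_n)$. By (9), the coefficients of $B$ therefore satisfy $\int_0^{r^{-2}}|B_n|\,du\prec2m\alpha_n$.

Since $\dot V_n=-\sum_{h<n}V_hB_{n-h}$, induction gives $V_n(t)\prec\beta_n$ with a weight independent of $t$, where $\sum_{n\ge0}\beta_nz^n=(1-2my(z))^{-1}$. This series also converges near zero, so $\beta_n\le M^n$ after enlarging $M$.

*The kernels $E_n$.* In a derivative of $q$ of order $l$, place one derivative on $p$ and the others on the Gaussian. The $L^2$ norms of the Hermite polynomials give the bound $L(\eta r)^{1-l}\sqrt{(l-1)!}$. The product of the $A$'s in (7) is $\prec r^lM^n$. So each term of (7) is $\prec Lr\eta\,(M/\eta)^n$. There are at most $(2m)^n$ terms, and we enlarge $M$ once more. ∎

## VI. Proof of Theorems

### A. Proof of Theorem 1

Put $b=M\zeta_0\sqrt{U_r}$. Choose $c$ so that $b\le1/8$, and take $\eta=4b$. Apply $\pi$ to the formal series at $\zeta=\zeta_0$. By Proposition 1 and Lemmas 1 and 2(a), the series for $A$ and $V$ converge absolutely and uniformly on $[0,r^{-2}]$. Their sums therefore solve the integrated forms of (4) and (5), and (6) solves (1) in the free product.

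At time $r^{-2}$ the same estimates give

$$
\begin{aligned}
\|V-1\|&\le\sum_{n\ge1}(n+1)b^n\le\tfrac12,\\
\|[V,p(s)]\|&\le M\zeta_0\Gamma_r(p)\sum_{n\ge1}n(n+1)b^{n-1}\le3M\zeta_0\Gamma_r(p),\\
\|q(s+A)-q(s)\|&\le Lr\eta\sum_{n\ge1}(n+1)4^{-n}\le Lr\eta .
\end{aligned}
$$

We also have the identity

$$
q(Z)-p(s)=V\big(q(s+A)-p(s)\big)V^{-1}+[V,p(s)]V^{-1}. \tag{10}
$$

Together with (2), these yield

$$
\|q(Z)-p(s)\|\le3(1+\sqrt m)Lr\eta+6M\zeta_0\Gamma_r(p)\le C\varepsilon\big(Lr\sqrt{U_r}+\Gamma_r(p)\big).
$$

It remains to replace $q(Z)$ by a polynomial in $s+\varepsilon x$. Let $\mathcal B$ be the closed unital algebra generated by the entries of $Z(0)$. Equation (1) has a polynomial right side, so it is locally solvable within $\mathcal B$. By uniqueness and continuity, $Z(t)$ stays in $\mathcal B^m$ on the whole interval. Hence $q(Z)\in\mathcal B$, and it is a norm limit of polynomials in $s+\varepsilon x$ and $x'$.

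Now apply the trace preserving conditional expectation onto the algebra generated by $s$ and $x$. It is contractive and fixes $p(s)$. Any polynomial in $s+\varepsilon x$ and $x'$ is a polynomial in $s+\varepsilon x$ plus alternating products of centered polynomials in the two families, each containing a factor in $x'$. By freeness the expectation annihilates these products. We obtain polynomials in $s+\varepsilon x$ with no larger error, and (3) completes the proof. ∎

### B. Proof of Theorem 2

This is a Cramér–Rao argument applied to rotations of the eigenbasis. Work in a joint eigenbasis of $S$, and put $\Psi(Y)=\mathbb E\,\Phi(Y+\varepsilon X)$. This map is smooth and equivariant. Diagonal unitaries fix $S$, so $\Psi(S)=\operatorname{diag}(\psi_1,\dots,\psi_N)$.

For skew-Hermitian $T$, differentiate the identity $\Psi(e^{uT}Se^{-uT})=e^{uT}\Psi(S)e^{-uT}$ at $u=0$, placing the derivative on the Gaussian density. This gives

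$$
[T,\Psi(S)]=\frac N\varepsilon\,\mathbb E\Big[\Phi(\tilde S)\sum_j\operatorname{Tr}\big([T,S_j]X_j\big)\Big].
$$

Both sides are complex linear in $T$, so the identity holds for every matrix $T$. Take the matrix unit at $(a,b)$ with $a\ne b$, and read the entry $(a,b)$:

$$
\psi_b-\psi_a=\frac N\varepsilon\,\mathbb E\Big[\Phi(\tilde S)_{ab}\sum_j(\lambda^b_j-\lambda^a_j)(X_j)_{ba}\Big].
$$

The sum over $j$ has second absolute moment $|\lambda^a-\lambda^b|^2/N$. By Cauchy–Schwarz,

$$
\mathbb E|\Phi(\tilde S)_{ab}|^2\ge\frac{\varepsilon^2}N|\psi_a-\psi_b|^2g_r(\lambda^a,\lambda^b)^2 .
$$

Let $\Delta^2=\mathbb E\|\Phi(\tilde S)-p(S)\|^2$. The operator norm dominates the norm of each row, so $\Delta^2\ge\sum_{b\ne a}\mathbb E|\Phi(\tilde S)_{ab}|^2$. Also $|\psi_b-p(\lambda^b)|\le\Delta$ for all $b$. Minkowski's inequality and a maximum over $a$ give

$$
\Delta\ge\varepsilon\big(\Gamma_r(p)-2\Delta\sqrt{U_r}\big),
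$$

which is the first claim.

In a large model, apply this to $\Phi=P$. The moments of $\|X\|$ are bounded uniformly in $N$, so $\Delta$ converges to the almost sure limit in Definition 4. The finite model values of $U_r$ and $\Gamma_r(p)$ converge to those of $\nu$, because the integrands are uniformly continuous and the frequencies become dense in $\Lambda$. ∎

### C. Proof of Theorem 3

At finite size, Lemma 2(b) is useful only for the first terms of the series. We control the tail by analyticity in $\zeta$, one dyadic time interval at a time.

*Step 1: A deterministic estimate.* We claim there is $c_1=c_1(m)\le1$ with the following property. If $\sqrt\tau\|A(t)\|\le c_1$, then the solution of (4) continues to $[t,t+\tau]$, and on that interval $\|A\|\le2\|A(t)\|$ and $\int\|B\|\le1$.

Let $\mathcal L=\sum_jD_j^2$. Then $e^{-u\mathcal L}$ is the average of the conjugations by $e^{\mathrm i\xi\cdot S}$, with $\xi$ Gaussian of covariance $2uI$. It is therefore a contraction, and integration by parts gives $\|D_je^{-u\mathcal L}\|\le u^{-1/2}$. Shift time so that $t=0$, and set

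$$
f(u)=\sqrt\tau\,\sup_{v\le u}\ \max_{i,j}\big\{\|A_i(v)\|,\ \sqrt v\,\|D_jA_i(v)\|\big\}.
$$

For $v\le u\le\tau$, the nonlinear part of (4) at time $v$ has norm at most $C(f(u)^2+f(u)^3)/(\tau\sqrt v)$. Duhamel's formula gives $f(u)\le f(0)+C(f(u)^2+f(u)^3)$. If $c_1$ is small, continuity gives $f\le2f(0)$, which also prevents blowup. Finally, $\int\|B\|\le4mc_1\le1$.

*Step 2: The good event.* Set

$$
J=\lceil\log_2N\rceil,\quad R=\lceil\log^3N\rceil,\quad t_h=2^{h-J}r^{-2},\quad b=C_1\sqrt{U_r}\log^2N,\quad\eta=4b\zeta_0 .
$$

Take $C_1\ge2$ large, and then $c$ small, so that $1/N\le\eta\le c_1/4$. Since $|p|\le1=Lr$, we can choose the extension of $p$ to be bounded by one and to vanish at distance at least $r$ from the frequencies.

By Proposition 1, Lemmas 1 and 2(b), and a union bound, the following holds with probability at least $1-1/N$ for large $N$. We have $\|W\|\le3$, and for $1\le n\le R$ and $0\le h\le J$,

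$$
\sqrt{t_h}\,\|\pi_NA_{j,n}(t_h)\|\le b^n,\qquad\|\pi_NV_n(t_J)\|\le b^n,\qquad\|\pi_NE_n\|\le\eta(b/\eta)^n. \tag{11}
$$

We work on this event.

*Step 3: Continuation.* Let $z_*=c_1/(8b)$ and $z_h=(2-h/J)z_*$. We claim that for $|\zeta|\le z_h$ the solution exists up to time $t_h$, and that $\sqrt{t_h}\|A(t_h)\|\le c_1$.

Each frequency has mass at least $1/N$, so $t_0\le1/(Nr^2)\le U_r$. Thus $\sqrt{t_0}\|A(0)\|\le6z_*\sqrt{U_r}\le c_1/2$, and Step 1 proves the case $h=0$.

Assume the claim for $h$. Step 1 with $\tau=t_h$ extends the solution to $t_{h+1}$, with $\sqrt{t_{h+1}}\|A(t_{h+1})\|\le3c_1$ for $|\zeta|\le z_h$. The solution is holomorphic in $\zeta$. For $|\zeta|\le z_{h+1}$, bound its first $R$ Taylor coefficients by (11) and the others by Cauchy's estimate. For large $N$,

$$
\sqrt{t_{h+1}}\|A(t_{h+1})\|\le\sum_{n\ge1}(c_1/4)^n+3c_1\sum_{n>R}\Big(1-\frac1{2J}\Big)^n\le c_1 .
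$$

*Step 4: The output.* All operators are now taken at time $t_J=r^{-2}$. For $|\zeta|\le z_*$ we have $\|A\|\le c_1r$, and $\|V\|\le e^{J+1}$ by Gronwall's inequality. For $|\zeta|\le z_*/2$, the bounds (11) and Cauchy's estimate give

$$
\|V-1\|\le\tfrac1{15}+e^{J+1}2^{-R}\le\tfrac12 .
$$

Since $2\zeta_0\le z_*$, the Schwarz lemma yields $\|V-1\|\le2\eta/c_1\le1/2$ at $\zeta_0$, and $\|A\|\le4\eta r$ for $|\zeta|\le2\zeta_0$.

Our extension of $p$ gives $|\hat q(\xi)|\le CNr^me^{-\eta^2r^2|\xi|^2/2}$. Also $\|e^{\mathrm i\xi\cdot(S+A)}\|\le e^{\sqrt m|\xi|\|A\|}$. Hence $\|q(S+A)\|\le CN\eta^{-m}$ for $|\zeta|\le2\zeta_0$. Using (11) and Cauchy's estimate once more, at $\zeta_0$ we get

$$
\|q(S+A)-q(S)\|\le\eta\sum_{n\ge1}4^{-n}+CN\eta^{-m}2^{-R}\le\eta ,
$$

because $\eta\ge1/N$. By (2) and the identity (10), the output error is at most $C\eta\le C\theta\log^2N$. ∎

## VII. Discussion

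The first order term explains the role of the potential. Between frequencies $\lambda$ and $\mu$, the deformation has $m$ components, one for each generator. The commutators reveal the $m-1$ components orthogonal to $\lambda-\mu$, and the flow removes them. The remaining component mixes the two eigenvectors by an amount of order $\varepsilon/(\sqrt N|\lambda-\mu|)$. The squares of these amounts add up to $\varepsilon^2$ times the potential. Above dimension two, nearby frequencies are too scarce for this sum to diverge. Proposition 1 shows that the same potential controls all higher orders.

These results do not contradict the worst case analysis of [1]. Exchanging two eigenvectors with frequencies $\lambda$ and $\mu$ preserves every relation. It moves the shifts by at most $|\lambda-\mu|$ and moves the filter by $|p(\lambda)-p(\mu)|$. Against such deformations, a Lipschitz condition is unavoidable in any dimension.

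Through (3), Corollary 2 is also a statement about operator algebras. For nonatomic $\nu$, the unit ball of $C^*(s)$ lies within distance $O(\varepsilon)$ of $C^*(s+\varepsilon x)$ if and only if $\nu$ has bounded inverse square potential.

## VIII. Conclusions

The relations of a commutative algebra can correct Gaussian deformations of its shift operators, and the spectral potential measures how far the correction can go. When the potential is bounded, filters and AlgNNs can be stable with no restriction on their selectivity.

Several questions remain open. We do not know whether the logarithmic factors in Theorem 3 can be removed for periodic signals, nor how the best constants grow with $m$. Our procedure uses the noise level and operates on dense matrices. Deformations that act only on neighboring samples are not covered by our proofs.

## Appendix A: Proof of Lemma 2(a)

The argument is that of the Haagerup inequality with operator coefficients [19]. Realize the free product on the Fock space

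$$
\bigoplus_{n\ge0}L^2\big(\nu^{n+1};(\mathbb C^{2m})^{\otimes n}\big).
$$

Functions act by multiplication in the first variable. The creation operators are $(\ell(v)\phi)(\lambda_0,\lambda_1,\dots)=v\otimes\phi(\lambda_1,\dots)$. The semicircular elements are $\ell(v)+\ell(v)^*$, where $v$ runs through an orthonormal basis $e_j,e'_j$. Then

$$
(x_j+\mathrm ix'_j)/\sqrt2=\ell(u_j)+\ell(v_j)^*,
$$

where $u_j=(e_j+\mathrm ie'_j)/\sqrt2$ and $v_j=(e_j-\mathrm ie'_j)/\sqrt2$ form another orthonormal basis.

Let $F$ be a finite sum of kernels $f_0w_{j_1}f_1\cdots w_{j_n}f_n$, and substitute these operators for the $w_j$. Since $\ell(v_j)^*f\ell(u_i)=0$, only $n+1$ terms survive. The term indexed by $h$ has $h$ creation operators to the left of $n-h$ annihilation operators.

This term integrates out the first $n-h$ variables of its input, which play the roles of $\lambda_n,\dots,\lambda_{h+1}$. It keeps the next variable $\lambda_h$ and all later ones, and it creates $\lambda_0,\dots,\lambda_{h-1}$. For fixed $\lambda_h$, it is an integral operator with kernel $F$, tensored with an identity. The integral operator has Hilbert–Schmidt norm at most $\|F\|_*$.

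Hence $\pi$ is well defined and $\|\pi(F)\|\le(n+1)\|F\|_*$. These finite sums are uniformly dense among kernels, and $\|F\|_*\le\sup|F|$. So $\pi$ extends to all kernels and remains multiplicative. ∎

## Appendix B: Proof of Lemma 2(b)

We use the iterated Khintchine method of Haagerup and Pisier, presented in [21]. Write $W=n^{-1/2}\sum_{l=1}^nW^{(l)}$ with independent copies $W^{(l)}$. Let $\Pi$ be the expression for $\pi_N(F)$ with $W^{(l)}$ in the $l$th factor.

The differences $W^{(l)}-W/\sqrt n$ are independent of $W$, and their joint law is invariant under a common phase. As $\Pi$ is a holomorphic polynomial in these differences, $\mathbb E[\Pi\mid W]=n^{-n/2}\pi_N(F)$.

Let $\|\cdot\|_u$ be the Schatten norm, with $u\ge2$. For independent standard complex Gaussians $\gamma_\alpha$ and matrices $T_\alpha$, the noncommutative Khintchine inequality [20, Sec. 9.8] states that

$$
\Big(\mathbb E\big\|\textstyle\sum_\alpha\gamma_\alpha T_\alpha\big\|_u^u\Big)^{1/u}\le C\sqrt u\,\max\big\{\|\operatorname{row}(T_\alpha)\|_u,\ \|\operatorname{col}(T_\alpha)\|_u\big\},
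$$

where the two matrices on the right are the block row and the block column formed by the $T_\alpha$.

Apply this to each $W^{(l)}$ in turn. We are left with $2^n$ deterministic matrices whose nonzero entries are the numbers $N^{-n/2}F_{j_1\dots j_n}(\lambda^{a_0},\dots,\lambda^{a_n})$, each used once. In every such matrix, each item of the list

$$
a_0,\ (j_1,a_0,a_1),\ \dots,\ (j_n,a_{n-1},a_n),\ a_n
$$

is part of either the row index or the column index.

The first item belongs to the rows and the last to the columns. So two consecutive items lie on opposite sides, and they share some $a_h$. The matrix is therefore block diagonal, with $N$ blocks indexed by $a_h$, each of Frobenius norm at most $\|F\|_*$. Its Schatten norm is at most $N^{1/u}\|F\|_*$. By Jensen's inequality,

$$
\big(\mathbb E\|\pi_N(F)\|^u\big)^{1/u}\le(C\sqrt{nu})^nN^{1/u}\|F\|_* .
$$

Take $u=3\log N$ and apply Markov's inequality. ∎
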